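# Thermodynamic Complexity of Kinetic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which classification tasks can be performed at low thermodynamic cost? We study this question for finite Markov jump processes whose prediction is read from the final state. Each transition is coupled to at most one binary feature of the input, which shifts its barrier by at most a fixed amount $\delta$. The size, duration and driving of the machine are unrestricted. Although these machines are classical, we prove that a family of tasks can be classified with bounded entropy production if and only if its *quantum* query complexity is bounded. Bounded dynamical activity corresponds instead to bounded *classical* randomized query complexity. Hence some tasks require an activity almost linear in the number of features, but only constant entropy production. For every fixed task, we also determine the exact leading cost of a vanishing error $\varepsilon$. With time-dependent driving allowed, the least entropy production on an input is asymptotic to its fractional certificate complexity times $\ln(1/\varepsilon)/\sinh^2(\delta/2)$.

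*Introduction.—* The energy consumed by machine learning has renewed interest in the physical cost of making a decision. The classical results on this cost depend little on what is being decided. Landauer's principle prices erasure [1], and Bennett showed that a slow Brownian computer with ideal constraints dissipates arbitrarily little per step [2]. Later studies identified costs that arise from time-symmetric control [3] and from implementation by a circuit [4].

For classification itself, Hasegawa [5] bounded the error of a Markov classifier from below in terms of entropy production and dynamical activity, and then extended the activity bound to many classes [6]. These bounds compare two inputs at a time, so they do not distinguish an easy labeling from a hard one. The entropy production bound also becomes vacuous above a finite threshold. Reference [7] bounded the number of labelings that one device can realize by retuning its barriers, and Ref. [8] related dissipation to the error of reversible networks. In kinetic proofreading [9], Ref. [10] proved a logarithmic error-dissipation bound for a broad class of networks with two substrates. Query complexity has entered thermodynamics through energy advantages of quantum computers [11] and through queries to quantum thermal machines [12].

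Here, we fix the task and minimize the cost over all machines in which the input acts as a catalyst of finite selectivity. Such an input changes barriers by a bounded amount and supplies no free energy. We find that the two costs considered in Ref. [5] measure different kinds of difficulty. The least activity equals the classical query complexity of the task up to a logarithmic factor. The least entropy production lies between the logarithm and the exponential of the quantum query complexity, with constants that depend only on the selectivity (Theorem 1). We then obtain the optimal error-cost trade-off of every fixed task in the limit of small error, including its constant (Theorem 2). All lower bounds hold however slowly the machine runs.

*Methods.—* A *task* is a nonconstant labeling $L:\mathcal V\to\{0,1\}$ of a set of data points $\mathcal V\subseteq\{-1,1\}^n$. The coordinates $v_i$ of a data point are its features.

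A *machine* is a Markov jump process $z(t)$, $0\le t\le\tau$, with finitely many states and transition channels. Channel $e$ joins distinct states $z_e$ and $z'_e$, and several channels may join the same pair. It has bounded, piecewise continuous base rates $w_e^+(t)$ for $z_e\to z'_e$ and $w_e^-(t)$ for the reverse jump. The two rates may vanish together. Otherwise their ratio is bounded above and below.

Each channel is assigned a feature $i(e)$ and a coupling $\eta_e$, which may be zero. On input $v$, both of its rates are multiplied by

$$
g_e(v)=1+\eta_e v_{i(e)},\qquad |\eta_e|\le\eta. \tag{1}
$$

The number $\eta\in(0,1)$ is fixed throughout. Thus a feature shifts a barrier by at most $\delta=\ln[(1+\eta)/(1-\eta)]$, in thermal units, and changes no energy or force. The initial distribution is arbitrary but independent of $v$. The prediction is a function $T(z(\tau))\in\{0,1\}$ of the final state. Information in the trajectory can therefore be used if the machine records it.

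For functions $p$ and $h$ of the state, write $j_e[p]=w_e^+p(z_e)-w_e^-p(z'_e)$ and $\nabla_eh=h(z'_e)-h(z_e)$. The master equation for the distribution $P^{[v]}$ says that, for every fixed $h$,

$$
\frac{d}{dt}\sum_z h(z)P^{[v]}(z;t)=\sum_e g_e(v)\,j_e[P^{[v]}]\,\nabla_eh. \tag{2}
$$

The one-way fluxes are $f_e^+=g_e(v)w_e^+P^{[v]}(z_e;t)$ and $f_e^-=g_e(v)w_e^-P^{[v]}(z'_e;t)$. With $\sigma(f)=(f^+-f^-)\ln(f^+/f^-)$, the entropy production and the dynamical activity are

$$
\Sigma^{[v]}=\int_0^\tau\sum_e\sigma(f_e)\,dt,\qquad
\mathcal A^{[v]}=\int_0^\tau\sum_e(f_e^++f_e^-)\,dt. \tag{3}
$$

As in Ref. [5], the worst-case error is $P_{\rm err}^{\rm wst}=\max_{v\in\mathcal V}\Pr_v[T(z(\tau))\ne L(v)]$. We define the two costs of a task by

$$
\Sigma^*(L)=\inf\max_{v\in\mathcal V}\Sigma^{[v]},\qquad
\mathcal A^*(L)=\inf\max_{v\in\mathcal V}\mathcal A^{[v]}, \tag{4}
$$

where each infimum runs over all machines with $P_{\rm err}^{\rm wst}\le1/3$.

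We compare these costs with three standard complexity measures [13]. The randomized query complexity $R(L)$ is the least number of features that a classical randomized algorithm must read to find $L(v)$ with error at most $1/3$ on every $v\in\mathcal V$. The quantum query complexity $Q(L)$ is defined in the same way, but with queries in superposition. The approximate degree $\widetilde{\deg}(L)$ is the least degree of a polynomial that maps $\{-1,1\}^n$ into $[0,1]$ and is within $1/3$ of $L$ on $\mathcal V$.

*Results.—* The first result concerns a fixed error and tasks of arbitrary size.

**Theorem 1.** *There is a constant $C$, depending only on $\eta$, such that for every $n$ and every task $L$ the machines of Eq. (1) satisfy*

$$
\frac1C\max\{\ln Q(L),\ \widetilde{\deg}(L)\}\ \le\ \Sigma^*(L)\ \le\ 68\left(\frac{2\mathrm e}{\eta}\right)^{4Q(L)}, \tag{5}
$$

$$
\frac1C\,R(L)\ \le\ \mathcal A^*(L)\ \le\ C\,R(L)\ln[2R(L)]. \tag{6}
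$$

*In particular, $\Sigma^*$ is bounded on a family of tasks if and only if $Q$ is, and $\mathcal A^*$ is bounded if and only if $R$ is. The upper bound in Eq. (5) is achieved with time-independent rates obeying detailed balance, by relaxation from a mixed initial state.*

The proof is given in the End Matter. Neither the number of features, the number of states nor the duration appears in these bounds.

Theorem 1 separates the two costs. The Forrelation task has $Q=1$ and $R=\Omega(\sqrt n/\ln n)$ [14]. More generally, for every $\nu>0$ there are tasks with arbitrarily large $n$, bounded $Q$ and $R=\Omega(n^{1-\nu})$ [15,16]. For these tasks,

$$
\Sigma^*=O(1),\qquad \mathcal A^*=\Omega(n^{1-\nu}).
$$

Every classical algorithm must read $\Omega(n^{1-\nu})$ features, yet a classical relaxation process finds the label with a dissipation independent of $n$. Thus there is no positive minimal dissipation per classically required query. Conversely, a family of tasks with unbounded quantum query complexity has unbounded dissipation, for any network and at any speed.

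We next fix the task and let the error vanish. The relevant measure of difficulty is now the fractional certificate complexity [17] of the data point,

$$
\mathrm{FC}(v)=\min\Big\{\sum_i s_i:\ s_i\ge0,\ \sum_{i:\,v_i\ne v'_i}s_i\ge1\ \text{for all }v'\in\mathcal V\text{ with }L(v')\ne L(v)\Big\}. \tag{7}
$$

We treat both costs together through $\alpha\Sigma+\beta\mathcal A$, with $\alpha,\beta\ge0$ not both zero. For $f^\pm>0$ and $\kappa>0$, let

$$
\psi_\kappa(f)=\max_{\theta\in\mathbb R}\left[\theta(f^+-f^-)-\kappa f^+(\mathrm e^{\theta}-1)-\kappa f^-(\mathrm e^{-\theta}-1)\right]. \tag{8}
$$

This is the large-deviation rate for a walk with rates $\kappa f^\pm$ to display the current $f^+-f^-$. Define

$$
c(\alpha,\beta)=\inf\frac{\alpha\,\sigma(f)+\beta\,(f^++f^-)}{\psi_\kappa(f)}, \tag{9}
$$

where the infimum is over $f^\pm>0$ and $|\ln\kappa|\le\delta$ with $\psi_\kappa(f)>0$.

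**Theorem 2.** *Every machine of the form (1) with $P_{\rm err}^{\rm wst}\le\varepsilon<1/2$ satisfies, for every $v\in\mathcal V$,*

$$
\alpha\Sigma^{[v]}+\beta\mathcal A^{[v]}\ \ge\ c(\alpha,\beta)\,\mathrm{FC}(v)\,(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}. \tag{10}
$$

*For each fixed task and fixed $\alpha,\beta$, there are machines with time-dependent rates, a definite initial state and error at most $\varepsilon$ for which the ratio of the two sides tends to one as $\varepsilon\to0$, for all $v\in\mathcal V$ simultaneously. Moreover,*

$$
c(1,0)=\frac1{\sinh^2(\delta/2)},\qquad c(0,1)=\frac1{\mathrm e^\delta-1-\delta}. \tag{11}
$$

The optimal entropy production on the data point $v$ is therefore

$$
\Sigma^{[v]}=[1+o(1)]\,\frac{\mathrm{FC}(v)}{\sinh^2(\delta/2)}\,\ln\frac1\varepsilon. \tag{12}
$$

For the discrimination of two inputs, $\mathrm{FC}=1$. For parity, $\mathrm{FC}(v)=n$ on every input. For a majority vote with odd $n$, suppose that $k$ features agree with the label. Changing the label requires flipping $m=k-(n-1)/2$ of them, and any $m$ suffice. Averaging these constraints gives $\mathrm{FC}(v)=k/m$, so the dissipation is large on data points with a small margin.

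*Discussion.—* The appearance of quantum query complexity has a simple interpretation. A small deviation from equilibrium is a vector in a Hilbert space, and its squared norm measures the available free energy. A kinetic coupling acts linearly on this vector. It can act through all features at once while consuming only a fixed fraction of the norm, like a lossy quantum query. Our upper bound realizes this picture with Feynman's clock construction [18]. Related encodings have been used for undamped oscillators [19], and thermal oscillators have been proposed for linear algebra [20]. The lower bound shows that driving far from equilibrium does not enlarge the class of tasks with bounded dissipation. Its main step is to kill trajectories at a rate set by the local dissipation, which turns an arbitrary driven process into a Hilbert-space contraction.

These machines give no saving in the number of jumps, because Eq. (6) still applies to them. They also do not conflict with Ref. [11], where classical machines make discrete queries and hold a transcript. The separation of bounded $\Sigma^*$ from unbounded $\mathcal A^*$ requires structured data. Indeed, when $\mathcal V$ is the whole cube, $\max_v\mathrm{FC}(v)$ is at least the block sensitivity, which is at least $R(L)^{1/3}$ [13].

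The inequality behind Theorem 2 is a finite-perturbation counterpart of the kinetic response bounds of Refs. [21,22]. Its evaluation uses the parabolic bound on current fluctuations [23,24]. The machines that attain it follow the guess-and-verify strategy of sequential experimental design [25].

Two limitations should be noted. First, Ref. [5] allows an arbitrary dependence of the rates on the input, whereas we assume Eq. (1). Finite selectivity matters, since the constants in Eq. (11) vanish as $\delta\to\infty$. Second, Eq. (5) characterizes boundedness but does not fix the order of growth of $\Sigma^*$. The quantities $\Sigma^*$ and $Q$ are not proportional: the OR task has $Q=\Theta(\sqrt n)$, while Eq. (10) gives $\Sigma^*=\Omega(n)$. We have not determined whether they are polynomially related for all tasks.

*Conclusion.—* For Markov classifiers with local kinetic coupling of finite selectivity, the unavoidable thermodynamic costs are controlled by the complexity of the task. Bounded entropy production is equivalent to bounded quantum query complexity, and bounded activity to bounded classical query complexity. At vanishing error, both optimal costs are determined by the fractional certificate complexity. Narrowing the gap in Eq. (5) and finding the analogue of Eq. (12) for time-independent rates remain open.

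## End Matter

*Appendix A: Positive initial distributions.—* Mix the initial distribution with the uniform one, giving the latter weight $\vartheta$. The error increases by at most $\vartheta$. The fluxes are linear in the initial distribution, $\sigma$ is jointly convex, and both costs are finite for the uniform initial distribution. Hence each cost increases by at most $O(\vartheta)$.

In proving lower bounds, we may therefore assume a strictly positive initial distribution, with arbitrarily small losses in error and cost. All state probabilities are then bounded away from zero on $[0,\tau]$. Below, sums over $e$ omit channels that are switched off.

*Appendix B: Derivation of the lower bound in Eq. (5).—* We use the adversary characterization of quantum query complexity [26,27]. Call a real symmetric $\mathcal V\times\mathcal V$ matrix $\Gamma$ *admissible* if

- $\Gamma_{vv'}=0$ whenever $L(v)=L(v')$, and
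- for every $i$, the matrix with entries $\Gamma_{vv'}\mathbf 1\{v_i\ne v'_i\}$ has operator norm at most one.

Then $Q(L)=\Theta(\max\|\Gamma\|)$, with the maximum over admissible matrices and with universal constants.

For a function $F$ on $\mathcal V$, let $\hat F$ be the corresponding diagonal matrix. Every admissible $\Gamma$ satisfies

$$
\|[\hat v_i,\Gamma]\|\le2,\qquad \|[\hat L,\Gamma]\|=\|\Gamma\|. \tag{B1}
$$

Let $S=\Sigma^*(L)+1$. By Appendix A, there is a machine with a positive initial distribution, error at most $7/20$, and $\Sigma^{[v]}\le S$ for all $v\in\mathcal V$. Put

$$
\rho=\sqrt\eta,\qquad \gamma=1-\rho,\qquad \Lambda=3/\gamma.
$$

*Step 1: A killing rate.* Fix a prior $\pi$ on $\mathcal V$, and let $r=\sum_v\pi_vP^{[v]}$. Write $m_e[p]=w_e^+p(z_e)+w_e^-p(z'_e)$, and set

$$
j_e=j_e[r],\quad m_e=m_e[r],\quad
k_e=\sum_v\pi_vg_e(v)j_e[P^{[v]}],\quad
d_e=\sum_v\pi_v\big|j_e[P^{[v]}]\big|.
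$$

Then $\sum_zh\,\dot r=\sum_ek_e\nabla_eh$ for every $h$. Also $|j_e|\le d_e$ and $|k_e-j_e|\le\eta d_e$. Define

$$
U(z,t)=\frac1{r(z,t)}\sum_{e\ni z}\frac{d_e^2}{m_e},\qquad
Y=\int_0^\tau U(z(t),t)\,dt.
$$

The function $U$ is bounded. It depends on $\pi$, but not on the input on which the machine is run.

The Cauchy-Schwarz inequality gives $d_e^2/m_e\le\sum_v\pi_v\,j_e[P^{[v]}]^2/m_e[P^{[v]}]$. We combine this with $\sigma(f)\ge2(f^+-f^-)^2/(f^++f^-)$ and $g_e\ge1-\eta$ to obtain

$$
\sum_v\pi_v\mathbb E_v[Y]=2\int_0^\tau\sum_e\frac{d_e^2}{m_e}\,dt\le\frac{S}{1-\eta}. \tag{B2}
$$

*Step 2: Contraction estimates.* Allow complex factors $g_e$ with $|g_e-1|\le\rho$, and let $\lambda$ be complex with $\operatorname{Re}\lambda=\Lambda$. Then

$$
\operatorname{Re}g_e\ge\gamma,\qquad |g_ej_e-k_e|\le2d_e. \tag{B3}
$$

Let $\phi$ and $h$ solve the forward and backward equations with killing rate $\lambda U$. That is, $\phi(0)=r(0)$, $h(\tau)=T$, and, for every test function $p$,

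$$
\sum_zp\,\dot\phi=\sum_eg_ej_e[\phi]\nabla_ep-\lambda\sum_zUp\phi,
$$

$$
\sum_zp\,\dot h=-\sum_eg_ej_e[p]\nabla_eh+\lambda\sum_zUph.
$$

For any function $u$, write $u_e=[u(z_e)+u(z'_e)]/2$. We have the identities

$$
j_e[ru]=-\tfrac12m_e\nabla_eu+j_eu_e,\qquad
\nabla_e|u|^2=2\operatorname{Re}(u_e\nabla_eu^*). \tag{B4}
$$

With $u=\phi/r$, they yield

$$
\frac d{dt}\sum_zr|u|^2=\sum_e\Big\{-\operatorname{Re}g_e\,m_e|\nabla_eu|^2+2\operatorname{Re}\big[(g_ej_e-k_e)u_e\nabla_eu^*\big]\Big\}-2\Lambda\sum_zUr|u|^2. \tag{B5}
$$

By the definition of $U$, $\sum_zUr|u|^2\ge2\sum_ed_e^2|u_e|^2/m_e$. We also have

$$
4d_e|u_e||\nabla_eu|\le\frac\gamma2m_e|\nabla_eu|^2+\frac8\gamma\frac{d_e^2}{m_e}|u_e|^2.
$$

Together with Eq. (B3), these inequalities show that the right-hand side of Eq. (B5) is at most $-\mathcal E[u]$, where

$$
\mathcal E[u]=\sum_e\Big(\frac\gamma2m_e|\nabla_eu|^2+\frac4\gamma\frac{d_e^2}{m_e}|u_e|^2\Big)\ \ge\ \gamma\sum_e\frac{|j_e[ru]|^2}{m_e}.
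$$

The last inequality follows from Eq. (B4). In the backward equation, we take $p=rh^*$ and find in the same way

$$
\frac d{dt}\sum_zr|h|^2=\sum_e\Big\{\operatorname{Re}g_e\,m_e|\nabla_eh|^2-2\operatorname{Re}\big[(g_ej_e-k_e)h_e^*\nabla_eh\big]\Big\}+2\Lambda\sum_zUr|h|^2\ \ge\ \mathcal E[h].
$$

Now $\sum_zr|u|^2=1$ at time zero, and $\sum_zr|h|^2\le1$ at time $\tau$. Integration therefore gives

$$
\Big|\sum_zT(z)\phi(z,\tau)\Big|\le1,\qquad
\int_0^\tau\sum_e\frac{|j_e[\phi]|^2}{m_e}dt\le\frac1\gamma,\qquad
\int_0^\tau\sum_em_e|\nabla_eh|^2dt\le\frac2\gamma, \tag{B6}
$$

where the first bound also uses $\sum_z|\phi|\le(\sum_zr|u|^2)^{1/2}$.

*Step 3: A commutator bound.* Let $\phi^v$ and $h^v$ be the solutions for $g_e=g_e(v)$. By the Feynman-Kac formula,

$$
Z_\lambda(v)\equiv\mathbb E_v\big[T(z(\tau))\,\mathrm e^{-\lambda Y}\big]=\sum_zT(z)\phi^v(z,\tau)=\sum_zh^v(z,0)\,r(z,0).
$$

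Integrating the time derivative of $\sum_zh^{v'}\phi^v$, in which the killing terms cancel, we obtain

$$
Z_\lambda(v)-Z_\lambda(v')=\int_0^\tau\sum_e\eta_e\big(v_{i(e)}-v'_{i(e)}\big)\,\frac{j_e[\phi^v]}{\sqrt{m_e}}\;\sqrt{m_e}\,\nabla_eh^{v'}\,dt.
$$

Multiply this by $y_v^*\Gamma_{vv'}y'_{v'}$, where $y$ and $y'$ are unit vectors, and sum over $v$ and $v'$. By Eq. (B1), the modulus of the result is at most

$$
2\eta\int_0^\tau\sum_e\Big(\sum_v|y_v|^2\frac{|j_e[\phi^v]|^2}{m_e}\Big)^{1/2}\Big(\sum_{v'}|y'_{v'}|^2m_e|\nabla_eh^{v'}|^2\Big)^{1/2}dt.
$$

The Cauchy-Schwarz inequality and Eq. (B6) now give

$$
\|[\hat Z_\lambda,\Gamma]\|\le2\sqrt2\,\eta/\gamma\le3/\gamma. \tag{B7}
$$

*Step 4: Removing the killing.* Let $M=24S/(1-\eta)$ and $\chi(Y)=\min\{1,\mathrm e^{2\Lambda(M-Y)}\}$. The characteristic function of the Cauchy distribution gives

$$
\chi(Y)=\mathrm e^{\Lambda(M-Y)}\mathrm e^{-\Lambda|Y-M|}
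=\mathrm e^{\Lambda M}\int\mathrm e^{\mathrm i\xi M}\,\mathrm e^{-(\Lambda+\mathrm i\xi)Y}\,\mu(d\xi),
$$

where $\mu$ is the Cauchy probability measure of scale $\Lambda$. Hence

$$
B_\pi(v)\equiv\mathbb E_v[T(z(\tau))\chi(Y)]=\mathrm e^{\Lambda M}\int\mathrm e^{\mathrm i\xi M}Z_{\Lambda+\mathrm i\xi}(v)\,\mu(d\xi). \tag{B8}
$$

The defect $\mathbb E_v[T]-B_\pi(v)$ lies between $0$ and $\Pr_v[Y>M]$. By Eq. (B2) and Markov's inequality, its $\pi$-average is at most $1/24$.

It follows that some finite convex combination $B$ of the functions $B_\pi$ has defect below $1/20$ at every $v\in\mathcal V$. Otherwise, a hyperplane would separate the convex hull of the defect vectors from the open set $\{y:y_v<1/20\text{ for all }v\}$. Its normal can be normalized to a prior $\pi$ under which every defect vector has average at least $1/20$. This is false for the defect of $B_\pi$.

Thus $|B-L|\le7/20+1/20=2/5$ on $\mathcal V$. Equations (B1), (B7) and (B8) imply

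$$
\|\Gamma\|\le\|[\hat B,\Gamma]\|+\|[\hat L-\hat B,\Gamma]\|\le\frac3\gamma\,\mathrm e^{\Lambda M}+\frac45\|\Gamma\|.
$$

Therefore $\|\Gamma\|\le15\,\mathrm e^{\Lambda M}/\gamma$ for every admissible $\Gamma$, and $\ln Q(L)=O(S)$. Here and in Step 5, implied constants depend only on $\eta$.

*Step 5: Approximate degree.* For any $v\in\{-1,1\}^n$, use the factors $g_e=1+\zeta\eta_ev_{i(e)}$ in Step 2. Then $\sum_zT(z)\phi(z,\tau)$ is an entire function of $\zeta$. By the Dyson expansion, its $k$th Taylor coefficient is a polynomial in $v$ of degree at most $k$. By Eq. (B6), the function is bounded by one for $|\zeta|\le1/\rho$, so that coefficient has modulus at most $\rho^k$.

Consequently, $Z_\lambda$ is within $\rho^{D+1}/\gamma$ of a polynomial of degree $D$ on the whole cube. By Eq. (B8), $B$ is within $\mathrm e^{\Lambda M}\rho^{D+1}/\gamma$ of a real polynomial of degree $D$. This distance is at most $1/60$ for some $D=O(S)$.

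Since $0\le B\le1$, the polynomial maps the cube into $[-1/60,61/60]$. It is within $5/12$ of $L$ on $\mathcal V$. Composing it with a fixed univariate polynomial, supplied by the Weierstrass theorem, restores the range $[0,1]$ and the error $1/3$. Hence $\widetilde{\deg}(L)=O(S)$.

Finally, $\mathrm{FC}(v)\ge1$, so Eqs. (10) and (11), proved independently in Appendix D, give $\Sigma^*\ge\ln2/[3\sinh^2(\delta/2)]$. Thus $S=O(\Sigma^*)$, which completes the lower bound in Eq. (5).

*Appendix C: Derivation of the upper bound in Eq. (5).—* Take a quantum algorithm with $Q(L)$ queries. Run it, reflect about its rejecting subspace, and run it backward. The return amplitude is one minus twice the acceptance probability. After separating real and imaginary parts, this amplitude has the form

$$
\Phi(v)=\langle y_1|U_kO_v\cdots U_2O_vU_1O_v|y_0\rangle,\qquad k=2Q(L).
$$

Here the $U_j$ are orthogonal $d\times d$ matrices, and $|y_0\rangle$, $|y_1\rangle$ are real unit vectors. The oracle acts on basis vectors by $O_v|a\rangle=v_{i(a)}|a\rangle$, where $i(a)\in\{0,\dots,n\}$ and $v_0\equiv1$. We have $\Phi(v)\ge1/3$ if $L(v)=0$, and $\Phi(v)\le-1/3$ if $L(v)=1$.

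*Step 1: A relaxation matrix.* In $\mathbb R^{k+1}\otimes\mathbb R^d$, introduce the unit vectors and rates

$$
b=\frac{|j-1\rangle\otimes|a\rangle\pm|j\rangle\otimes U_j|a\rangle}{\sqrt2},\qquad g_b=1\mp\eta v_{i(a)},
$$

for $1\le j\le k$ and $1\le a\le d$. Add the vectors $|0\rangle\otimes|a\rangle$ and $|k\rangle\otimes|a\rangle$, with $g_b=1$. Summing over all these vectors gives

$$
K_v\equiv\sum_bg_b\,bb^{\mathsf T}=2I-\eta(H_v+H_v^{\mathsf T}),\qquad
H_v=\sum_{j=1}^k|j\rangle\langle j-1|\otimes U_jO_v.
$$

Let $V$ be block diagonal with blocks $V_0=I$ and $V_j=U_jO_vV_{j-1}$. Then $H_v+H_v^{\mathsf T}=V(A\otimes I)V^{\mathsf T}$, where $A$ is the adjacency matrix of the path $0,1,\dots,k$. Put $x_0=|0\rangle\otimes|y_0\rangle$, $x_1=|k\rangle\otimes|y_1\rangle$ and $\tau=k/2$. We obtain

$$
x_1^{\mathsf T}\mathrm e^{-\tau K_v}x_0=\omega\,\Phi(v),\qquad
\omega=\mathrm e^{-k}\big(\mathrm e^{\eta kA/2}\big)_{k0}\ge\mathrm e^{-k}\frac{(\eta k/2)^k}{k!}\ge\Big(\frac\eta{2\mathrm e}\Big)^k. \tag{C1}
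$$

*Step 2: A thermal process.* Let $G$ be the standard Gaussian measure on this space. At rate $g_b$, replace the component $b\cdot x$ of the state $x$ by a fresh standard normal variable. The generator is the bounded operator $\mathcal G_v=\sum_bg_b(E_b-I)$ on $L^2(G)$, where $E_b$ is the orthogonal projection that averages over that component. It maps the linear function $y\cdot x$ to $-(K_vy)\cdot x$.

Start from $G$ conditioned on the half-space $x_0\cdot x>0$. The initial mean is $\sqrt{2/\pi}\,x_0$, so Eq. (C1) gives

$$
\mathbb E_v[x_1\cdot x(\tau)]=\sqrt{2/\pi}\;\omega\,\Phi(v). \tag{C2}
$$

*Step 3: Finitely many states.* Partition the space into finitely many cells of positive measure, each lying on one side of the hyperplane $x_0\cdot x=0$. These cells are the states of the machine. For each $b$ and each pair of distinct cells $z,z'$, introduce a channel whose rate from $z$ to $z'$ is

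$$
g_b\,\langle\mathbf 1_z,E_b\mathbf 1_{z'}\rangle_{L^2(G)}\big/G(z).
$$

These rates are time independent and have the form (1). Since $E_b$ is self-adjoint, every channel obeys detailed balance with respect to the weights $G(z)$.

The generator of this machine is $\Pi\mathcal G_v\Pi$, where $\Pi$ averages over cells. Along a refining sequence of partitions that generates the Borel sets, $\Pi\to I$ strongly. Since $\mathcal G_v$ is bounded, $\exp(\tau\Pi\mathcal G_v\Pi)\to\exp(\tau\mathcal G_v)$ strongly as well.

Start the machine with probability $2G(z)$ on each cell in the half-space. Let $X$ be the average of $x_1\cdot x$ over the final cell. Its expectation converges to Eq. (C2). Since $\sqrt{2/\pi}/3>1/4$ and $\mathcal V$ is finite, a sufficiently fine partition gives

$$
(-1)^{L(v)}\,\mathbb E_v[X]\ge\omega/4\qquad\text{for all }v\in\mathcal V.
$$

Because $G$ is stationary, $P^{[v]}(z;t)\le2G(z)$ at all times, and hence $\mathbb E_v[X^2]\le2$. By detailed balance, the entropy production is a decrease of the Kullback-Leibler divergence:

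$$
\Sigma^{[v]}=D_{\rm KL}(P(0)\|G)-D_{\rm KL}(P^{[v]}(\tau)\|G)\le\ln2.
$$

*Step 4: Amplification.* Run $N=\lceil96/\omega^2\rceil$ independent copies, and predict $0$ when the sum of their values $X$ is positive. Chebyshev's inequality bounds the error by $32/(N\omega^2)\le1/3$. The total entropy production is at most $N\ln2\le68(2\mathrm e/\eta)^{2k}$. This is the upper bound in Eq. (5).

*Appendix D: Derivation of Eqs. (10) and (11).—* By Appendix A, we may assume a positive initial distribution. Take $v,v'$ with different labels. Let $f_e^\pm$ be the fluxes on input $v$, and put $\kappa_e=g_e(v')/g_e(v)$ and $\theta_e=\nabla_e\ln(P^{[v]}/P^{[v']})$. Equation (2) gives

$$
\begin{aligned}
\frac d{dt}D_{\rm KL}(P^{[v]}\|P^{[v']})
&=\sum_e\Big[\theta_e(f_e^+-f_e^-)-\kappa_ef_e^+(\mathrm e^{\theta_e}-1)-\kappa_ef_e^-(\mathrm e^{-\theta_e}-1)\Big]\\
&\le\sum_e\psi_{\kappa_e}(f_e).
\end{aligned} \tag{D1}
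$$

We have $|\ln\kappa_e|\le\delta$. If $v_{i(e)}=v'_{i(e)}$, then $\kappa_e=1$, and $\psi_1=0$.

The divergence vanishes initially. By data processing, its final value is at least $\ell_\varepsilon=(1-2\varepsilon)\ln[(1-\varepsilon)/\varepsilon]$. Let $\mathcal C_i$ be the part of $\alpha\Sigma^{[v]}+\beta\mathcal A^{[v]}$ produced by channels with $i(e)=i$. Integrating Eq. (D1) and using Eq. (9), we find

$$
c(\alpha,\beta)\,\ell_\varepsilon\le\sum_{i:\,v_i\ne v'_i}\mathcal C_i.
$$

The costs $\mathcal C_i$ do not depend on $v'$, and $c(\alpha,\beta)>0$ by the estimates below. Thus $s_i=\mathcal C_i/[c(\alpha,\beta)\ell_\varepsilon]$ is feasible in Eq. (7), which proves Eq. (10).

To evaluate $c(1,0)$, put $J=f^+-f^-$ and $F=\ln(f^+/f^-)$. If $F=0$, then $\psi_\kappa(f)=0$. Otherwise, convexity of $y\mapsto\cosh\sqrt y$ gives the parabolic bound [23,24]

$$
f^+(\mathrm e^\theta-1)+f^-(\mathrm e^{-\theta}-1)=2\sqrt{f^+f^-}\,\big[\cosh(\theta+F/2)-\cosh(F/2)\big]\ge J\theta+J\theta^2/F.
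$$

Substituting this into Eq. (8) and maximizing, we obtain

$$
\psi_\kappa(f)\le\frac{(1-\kappa)^2}{4\kappa}\,\sigma(f)=\sinh^2\Big(\frac{\ln\kappa}2\Big)\sigma(f).
$$

The choice $\theta=(1-\kappa)F/(2\kappa)$ in Eq. (8) shows that the ratio of the two sides tends to one as $F\to0$. This gives $c(1,0)$.

Maximizing the forward and backward terms of Eq. (8) separately gives $\psi_\kappa(f)\le(f^++f^-)(\kappa-1-\ln\kappa)$. The choice $\theta=-\ln\kappa$ shows that this is sharp as $f^-/f^+\to0$. On $|\ln\kappa|\le\delta$, the last factor is largest at $\kappa=\mathrm e^\delta$. This gives $c(0,1)$.

*Appendix E: Machines attaining Eq. (10).—* We build the machines from *counters*. A counter is a register on a ring of $K$ sites, initially at zero. During one unit time interval it steps up and down at rates $f^+$ and $f^-$, and at all other times it is frozen. Its base rates, feature and coupling may depend on registers that are already frozen. Such machines have the form (1).

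Given the frozen registers, simultaneously active counters are independent. Each final value is the difference of two independent Poisson variables, modulo $K$, and we read it as an integer in $(-K/2,K/2]$. The entropy production is the entropy flow plus the change in Shannon entropy. Hence

$$
\alpha\Sigma+\beta\mathcal A\le\sum_{\rm counters}\Big\{\mathbb E\big[\alpha\sigma(f)+\beta(f^++f^-)\big]+\alpha\ln K\Big\}. \tag{E1}
$$

A *reading of strength $t$* of feature $i$ is a counter with rates $(1+\eta v_i)(2t,t)$. It reports $+1$ if its value exceeds $t$, and $-1$ otherwise. Apart from wrapping around the ring, the Chernoff bound shows that it is wrong with probability at most $\mathrm e^{-c_0t}$, where $c_0>0$ depends only on $\eta$.

Fix the task and a small $\vartheta>0$. For each $v$, choose a minimizer $s(v)$ in Eq. (7). By Eq. (9) and homogeneity, we can choose $f^\pm$ and $\kappa$ such that

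$$
\psi_\kappa(f)=1+\vartheta,\qquad \alpha\sigma(f)+\beta(f^++f^-)\le(1+\vartheta)^2c(\alpha,\beta).
$$

Put $\ell=\ln(1/\varepsilon)$ and $K=\lceil\ell^2\rceil$. The machine has three stages with $n$ counters each.

1. **Guess.** Read every feature with strength $\sqrt\ell$. Call the result $\tilde v$, replacing it by a fixed element of $\mathcal V$ if it lies outside $\mathcal V$.

2. **Verify.** For each $i$, run a counter whose rates are $s_i(\tilde v)\ell f^\pm$ if $v_i=\tilde v_i$, and $\kappa$ times these values otherwise. The coupling $\eta_e=\tilde v_i(1-\kappa)/(1+\kappa)$ achieves this and satisfies $|\eta_e|\le\eta$. Accept the guess, and predict $L(\tilde v)$, if every counter ends within $\ell^{2/3}$ of $s_i(\tilde v)\ell(f^+-f^-)$.

3. **Correct.** Only if the guess is rejected, read every feature with strength $2\ell/c_0$. Predict the label of the result, or $0$ if it lies outside $\mathcal V$.

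All counters make $O(\ell)$ jumps on average, so wrapping has probability $o(\mathrm e^{-\ell})$. An error in the third stage has probability at most $n\mathrm e^{-2\ell}$.

Suppose that $L(\tilde v)\ne L(v)$, and let $\theta$ be the maximizer in Eq. (8). By the Chernoff bound, a counter with $v_i\ne\tilde v_i$ passes its test with probability at most $\exp[-s_i(\tilde v)\ell\psi_\kappa(f)+|\theta|\ell^{2/3}]$. Independence and the constraint in Eq. (7) then bound the probability of acceptance by $\exp[-(1+\vartheta)\ell+o(\ell)]$. The total error is therefore below $\varepsilon$ for large $\ell$.

On every input $v\in\mathcal V$, the guess equals $v$ and is accepted with probability $1-o(1)$. The first stage, the second stage after a wrong guess, and the third stage therefore contribute $o(\ell)$ to Eq. (E1). So does the term $3n\alpha\ln K$. We conclude that

$$
\alpha\Sigma^{[v]}+\beta\mathcal A^{[v]}\le(1+\vartheta)^2c(\alpha,\beta)\,\mathrm{FC}(v)\,\ell+o(\ell)
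$$

for all $v\in\mathcal V$. Letting $\vartheta\to0$ sufficiently slowly as $\varepsilon\to0$ completes the proof of Theorem 2.

*Appendix F: Derivation of Eq. (6).—* Consider a machine with error at most $1/3$ and activity at most $\mathcal A$ on $\mathcal V$. A classical algorithm can simulate it exactly. It proposes jumps at the rates $(1+\eta)w_e^\pm$, reads $v_{i(e)}$ at each proposal, and accepts with probability $g_e(v)/(1+\eta)$. The expected number of queries is at most $\mathrm e^\delta\mathcal A$. Stopping when the number would exceed $12\mathrm e^\delta\mathcal A$ leaves an error of at most $5/12$. A majority vote over a fixed number of repetitions restores the error $1/3$. This proves the lower bound.

For the upper bound, take a randomized decision tree with error at most $1/6$ and depth $q=O(R(L))$. Store its random choices in a frozen register, drawn from the initial distribution. Use $q$ stages, each reading the feature that the tree requests given the earlier results. With readings of strength $O(\ln2q)$ and sufficiently large rings, each reading fails with probability at most $1/(6q)$. The machine then has error at most $1/3$ and activity $O(q\ln2q)$. This completes the proof of Theorem 1.
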